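# Relative Error of Density Estimates without Bounds on the Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chentsov's bounds on the relative error of a density estimate assume that the densities in the class have uniformly bounded ratios. We drop this assumption. Let N be the sample size.

If the error is taken relative to the estimate, the posterior mean under the uniform prior on any n-dimensional convex family has mean squared error at most n/(N+1) throughout the family. The constant n is asymptotically the best possible for every such family.

If the error is taken relative to the true density, and that density lies within a known relative distance ε of an n-dimensional space, a squared error of order n(ε²+n/N) is attainable in probability. This is n times Chentsov's bound. For the worst space and large n, this order, capped at 1, is sharp, except for a factor log n when Nε² is exponentially small in n. For classes with relative widths O(n⁻ˢ), s>1/2, the worst-case exponent of the squared error is (2s−1)/(2s+1), in place of 2s/(2s+1).

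---

A density lying within distance $\varepsilon$ of a given $n$-dimensional space of functions can be estimated from $N$ independent observations with squared error of order $\varepsilon^2+n/N$, under the boundedness conditions of Chentsov ⁽¹⁾. The case he singles out is the mean square of the relative error. There he requires the ratio of any two densities in the class to be uniformly bounded, and he notes that this asks too much of distributions on the whole line. Below we find what remains of the bound without this requirement.

Let $\mu$ be a $\sigma$-finite measure on $X$, and let $\xi^{(1)},\dots,\xi^{(N)}$ be independent observations with density $p$. Integrals are taken with respect to $\mu$ unless indicated otherwise. We write $\mathsf M$ for expectation and $D(p\|q)=\int p\log(p/q)$. Put

$$\|f\|_p^2=\int \frac{f^2}{p},\qquad 0/0=0,\quad a/0=\infty\ \ (a>0). \tag{1}$$

An estimate $\pi^*$, which may be randomized, has two squared relative errors: $\|\pi^*-p\|_p^2$, used in ⁽¹⁾, and $\|\pi^*-p\|_{\pi^*}^2$. They are equivalent under bounded ratios. Without that assumption they behave quite differently.

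For convex classes of bounded densities the minimax $L_2$ rate is known ⁽²⁾. For the family of all distributions on $n+1$ points, Laplace's rule gives $\mathsf M\|\pi^*-p\|_{\pi^*}^2\le n/(N+1)$ (see ⁽³⁾), and the histogram gives $\mathsf M\|\pi^*-p\|_p^2\le n/N$. The closest work on general families is ⁽⁴⁾. It obtains risk $O(n/N)$ for mixtures of $n$ arbitrary densities in the weaker loss $D(p\|\pi^*)$, with additional logarithmic factors when $p$ is outside the family.

We begin with the error relative to the estimate. Let $K$ be a convex set of densities whose affine hull in $L_1(\mu)$ has dimension $n$, and let $d\theta$ be Lebesgue measure on $K$.

Fix versions of a basis of the linear span of $K$, so that $\theta\mapsto\theta(x)$ is linear for each $x$. Using a countable dense subset of $K$, and setting the basis equal to zero on a null set, we may assume $\theta(x)\ge0$ for all $\theta\in K$ and all $x$. Let $S=\{x:\int_K\theta(x)\,d\theta>0\}$. Outside $S$ all members of $K$ vanish. For $x\in S$, we have $\theta(x)>0$ for almost all $\theta$. Define

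$$\pi_N^*(x)=\frac{\int_K\theta(x)L(\theta)\,d\theta}{\int_KL(\theta)\,d\theta},\qquad L(\theta)=\prod_{i:\ \xi^{(i)}\in S}\theta(\xi^{(i)}). \tag{2}$$

This density belongs to $K$ and is positive on $S$. For a simplex, (2) is the rule underlying Cover's universal portfolio ⁽⁵⁾.

**Theorem 1a.** *For every density $p$, whether or not it belongs to $K$, every $q\in K$, and every $N\ge0$,*

$$\mathsf M\int\frac{p\,q}{\pi_N^*}\le1+\frac n{N+1}. \tag{3}$$

*In particular, for every $p\in K$,*

$$\mathsf M\|\pi_N^*-p\|_{\pi_N^*}^2\le\frac n{N+1}. \tag{4}$$

**Theorem 1b.** *For every $n$-dimensional convex set $K$ of densities,*

$$\lim_{N\to\infty}N\,\inf_{\pi^*}\ \sup_{p\in K}\mathsf M\|\pi^*-p\|_{\pi^*}^2=n,$$

*where the infimum is over all estimates whose values are densities.*

Thus the asymptotic Cramér–Rao value bounds the risk at every sample size and at every point of the family. This includes boundary points where the Fisher information is infinite.

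*Proof of Theorem 1a.* We combine the homothety that Blum and Kalai ⁽⁶⁾ used to bound cumulative loss with the leave-one-out method (see ⁽⁷⁾).

For $x_1,\dots,x_m\in S$ put $I=\int_K\prod_i\theta(x_i)\,d\theta$, and let $I_j$ be the same integral with the $j$-th factor omitted. Since $(1-t)K+tq\subset K$,

$$I\ge(1-t)^n\int_K\prod_{i=1}^m\big[(1-t)\theta(x_i)+tq(x_i)\big]\,d\theta,\qquad0\le t<1.$$

The right side is a polynomial in $t$ that equals $I$ at $t=0$. Its derivative there is therefore nonpositive, which gives

$$\sum_{j=1}^m q(x_j)\frac{I_j}{I}\le m+n. \tag{5}$$

Here $I/I_j$ is the value at $x_j$ of the estimate (2) built from the other points.

Apply (5) to those of $N+1$ independent observations that fall in $S$, and assign the value zero to the terms for the other observations. By symmetry, each of the $N+1$ terms has expectation equal to the left side of (3). Since $m\le N+1$, this proves (3). For $p\in K$, take $q=p$ and use $\|\pi^*-p\|_{\pi^*}^2=\int p^2/\pi^*-1$. ∎

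*Proof of Theorem 1b.* Only the lower bound for $n\ge1$ remains. Let $p_0$ be a relative interior point of $K$. If $v$ is parallel to $K$, then $p_0\pm tv\ge0$ for small $t$, so $v/p_0$ is bounded. Choose a basis $v_1,\dots,v_n$ of such directions, orthonormal for $\|\cdot\|_{p_0}$, and put $p_a=p_0+\sum a_jv_j$.

Fix $0<\eta<1$. Take a cube about $a=0$ on which $p_a\in K$ and $|p_a-p_0|\le\eta p_0$. Give the coordinates independent cosine-squared priors on its sides. Their Fisher information $J$ is finite and does not depend on $N$.

Let $s(x)^2$ be the posterior mean of $p_a(x)^2$. The posterior risk of a density $g$ is $\int s^2/g-1$. By the Cauchy–Schwarz inequality it is smallest at $g=s/\int s$. Since $\int s\ge1$, this $g$ satisfies $g\le(1+\eta)p_0$. By Bessel's inequality the Bayes risk is therefore at least

$$\frac1{1+\eta}\sum_{j=1}^n\mathsf M(a_j^*-a_j)^2,\qquad a_j^*=\int\frac{(g-p_0)v_j}{p_0}.$$

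One observation carries information $\int v_j^2/p_a\le1/(1-\eta)$ about $a_j$. The van Trees inequality ⁽⁸⁾, applied conditionally on the other coordinates, gives
$$\mathsf M(a_j^*-a_j)^2\ge\frac1{N/(1-\eta)+J}.$$
Let $N\to\infty$ and then $\eta\to0$. ∎

**Corollary 1.** *For every density $p$,*

$$\mathsf M\,D(p\|\pi_N^*)\le\inf_{q\in K}D(p\|q)+\log\Big(1+\frac n{N+1}\Big).$$

This follows from (3) by Jensen's inequality applied to $\mathsf M\int p\log(q/\pi_N^*)$.

**Corollary 2.** *Let $E_n\subset L_1(\mu)$ be an $n$-dimensional space, and let $K$ be the set of densities in it. Suppose that the density $p$ satisfies*

$$|p-f|\le\varepsilon\sqrt{pw}\quad\text{almost everywhere} \tag{6}$$

*for some $f\in E_n$, $w\in K$ and $0\le\varepsilon\le1$. Then*
$$\mathsf M\|\pi_N^*-p\|_{\pi_N^*}^2\le2\varepsilon^2+\frac{6n}{N+1}.$$

*Proof.* Put $\kappa=n/(N+1)$ and $g=f+\varepsilon^2w/2$. By (6), $g\ge p/2$ and $\int g\le5/2$. So $g$ is a multiple of a member of $K$, the density $p$ vanishes outside $S$, and the risk $R$ is finite by (3). Write

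$$R=\mathsf M\int_S\Big(\frac p{\pi_N^*}-1\Big)\Big[g-\frac{\varepsilon^2}2w+(p-f)\Big].$$

The first term is at most $5\kappa/2$ by (3), and the second is at most $\varepsilon^2/2$. By the Cauchy–Schwarz inequality, (6), and (3) with $q=w$, the third is at most
$$\varepsilon\sqrt{R(1+\kappa)}\le R/2+\varepsilon^2(1+\kappa)/2.$$
Solving for $R$ gives the claim. ∎

Condition (6) can be met on the whole line. Let $p=\varphi*G$, where $\varphi$ is the standard normal density and $G$ is any distribution on $[-1,1]$. Expanding $e^{xy}$ to degree $m-1$ gives a function $f$ in the span of the $x^j\varphi(x)$, $j<m$, with

$$\frac{(p-f)^2}p\le\frac{\varphi(x)\,x^{2m}e^{3|x|+1/2}}{(m!)^2}=:\varepsilon^2w(x).$$

Here $w$ is a density and $\varepsilon^2=O((4e^2/m)^m)$. Adjoin $w$ to the space and take $m\sim2\log N/\log\log N$. The risk is then $O(\log N/(N\log\log N))$, uniformly in $G$.

We turn to the error relative to the true density. Of the two criteria in ⁽¹⁾, the mean and the quantile, only the quantile remains usable in general. To see this, take $p_\theta(x)=1+\cos(x-\theta)$ on the circle with normalized length. If $x$ differs from all the observations, then

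$$\int\frac{\prod_ip_\theta(\xi^{(i)})}{p_\theta(x)}\,d\theta=\infty.$$

By Fubini's theorem, an estimate with $\sup_\theta\mathsf M\|\pi^*-p_\theta\|_{p_\theta}^2<\infty$ must vanish almost everywhere.

From now on an estimate may be any function. The estimate $\pi^*=0$ has error 1. For a linear space $E\subset L_1(\mu)$, let $\Pi(E,\varepsilon)$ be the set of all densities $p$ such that

$$\|p-f_p\|_p\le\varepsilon\quad\text{for some }f_p\in E. \tag{7}$$

**Theorem 2a.** *There is an absolute constant $C$ with the following property. Given a space $E$ of dimension $n\ge1$ and numbers $\varepsilon\ge0$, $N\ge1$, $0<\delta<1$, put*

$$\Delta=Cn\Big(\varepsilon^2+\frac{n+\log(1/\delta)}N\Big).$$

*There is an estimate, depending on these data, such that for every $p\in\Pi(E,\varepsilon)$*

$$\mathsf P\big\{\|\pi^*-p\|_p^2\le\min(1,\Delta)\big\}\ge1-\delta.$$

*If $\Delta\le1$, the estimate can be taken to be a density.*

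**Theorem 2b.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $N\ge1$ and $\varepsilon\ge0$. Put $\lambda=1$ if $N\varepsilon^2\ge e^{-n/20}$, and $\lambda=\log n$ otherwise. There exist a finite set $X$ and a space $E$ of dimension at most $n$ such that, for every estimate, some $p\in\Pi(E,\varepsilon)$ satisfies*

$$\mathsf P\Big\{\|\pi^*-p\|_p^2\ge c\min\Big(1,\ n\varepsilon^2+\frac{n^2}{\lambda N}\Big)\Big\}\ge\frac34.$$

In particular, an $n$-dimensional convex family may require of order $n^2/\log n$ observations before this error becomes small. By (4), of order $n$ observations always suffice for the other error.

*Proof of Theorem 2a.* We locate $p$ in the Hellinger metric and then pass to a function lying below all plausible approximants. The second step resembles abstention where consistent classifiers disagree ⁽⁹⁾.

Let $\sigma(a)=\operatorname{sgn}(a)\sqrt{|a|}$. For integrable functions put

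$$h(f,g)=\|\sigma(f)-\sigma(g)\|_{L_2(\mu)},\qquad\Phi_f(v)=\int\frac{v^2}{|f|+|v|}.$$

Then $h$ is a metric, and

$$\tfrac14\Phi_f(v)\le h^2(f,f+v)\le4\Phi_f(v),\qquad\Phi_f(tv)\le t\,\Phi_f(v)\quad(0\le t\le1). \tag{8}$$

These inequalities hold for the integrands. If $f$ and $f+v$ have the same sign, the integrand of $h^2$ is $v^2/(\sqrt{|f|}+\sqrt{|f+v|})^2$. Its denominator lies between $(|f|+|v|)/2$ and $4(|f|+|v|)$. If the signs differ, the integrands of $h^2$ and $\Phi$ lie in $[|v|,2|v|]$ and $[|v|/2,|v|]$ respectively. The last inequality in (8) is immediate. By (7) and (8), $h(p,f_p)\le2\varepsilon$.

First we bound packings. The volume argument is that of ⁽⁴⁾, adapted to signed functions. The closed $h$-balls $B(f,R)$ in $E$ have finite positive volume, since $h^2(g,0)=\|g\|_1$ and $\Phi_f(v)\le\|v\|_1$. By (8), $h^2(f,f+tv)\le16t\,h^2(f,f+v)$. Hence

$$\operatorname{vol}B(f,r)\ge(r/4R)^{2n}\operatorname{vol}B(f,R),\qquad0<r\le R.$$

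Let $R\ge r\ge8\varepsilon$ and $r>0$. Suppose that densities $p_i\in\Pi(E,\varepsilon)$ lie within $R$ of one point and have mutual distances greater than $r$. The balls $B(f_{p_i},r/4)$ are disjoint, and all of them lie in each $B(f_{p_j},3R)$. Choose $j$ so that $B(f_{p_j},r/4)$ has the least volume. The number of the $p_i$ is then seen to be at most

$$(48R/r)^{2n}. \tag{9}$$

Next we use the testing method of Le Cam and Birgé ⁽¹⁰,¹¹⁾. Two convex sets of densities at $h$-distance at least $d$ admit a test whose two error probabilities are at most $e^{-Nd^2/2}$, uniformly over the sets. Balls of densities in the metric $h$ are convex.

Put $r^2=64\varepsilon^2+C_0(n+\log(1/\delta))/N$, and choose a maximal subset of $\Pi(E,\varepsilon)$ with mutual distances greater than $r$. This net is finite by (9). For each pair of its points at distance $d\ge4r$, test between the balls of radius $d/4$ about them. Let $\tilde p$ be a net point that loses no test, or any net point if there is none.

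Some net point $p_0$ lies within $r$ of $p$. The probability that $p_0$ loses a test is at most

$$\sum_{j\ge2}(48\cdot2^{j+1})^{2n}\exp(-4^jNr^2/8)\le\delta,$$

provided the absolute constant $C_0$ is large enough. We work on the event that $p_0$ loses no test. On this event $h(\tilde p,p)\le5r$. With $\tilde f=f_{\tilde p}$ we obtain $h(\tilde f,p)\le6r$ and $h(\tilde f,f_p)\le6r$. Consequently

$$f_p-\tilde f\in V:=\{v\in E:\Phi_{\tilde f}(v)\le144r^2\}.$$

We now construct one function that dominates all of $V$. The determinant argument is that used for volumetric spanners ⁽¹²⁾. Identify $E$ with $\mathbb R^n$. The set $V$ is a compact neighborhood of zero. Choose $v_1,\dots,v_{2n}\in V$ maximizing the determinant of $G=\sum v_iv_i^{\mathsf T}$.

For $v\in V$ put $c_i=v_i^{\mathsf T}G^{-1}v$, $\tau=v^{\mathsf T}G^{-1}v$ and $\tau_i=v_i^{\mathsf T}G^{-1}v_i$. Then
$$v=\sum c_iv_i,\qquad\sum c_i^2=\tau,\qquad\sum\tau_i=n.$$
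Replacing $v_i$ by $v$ multiplies the determinant by $(1-\tau_i)(1+\tau)+c_i^2$, which must be at most 1. Summing over $i$ gives $n(1+\tau)+\tau\le2n$, so $\tau<1$. Therefore every $v\in V$ satisfies

$$|v|\le b:=\Big(\sum_{i=1}^{2n}v_i^2\Big)^{1/2},\qquad\text{and}\qquad\Phi_{\tilde f}(b)\le\sum_i\Phi_{\tilde f}(v_i)\le288nr^2. \tag{10}$$

Put $\ell=(\tilde f-b)_+$. By (10), $\ell\le(f_p)_+$. Where $\ell>p$ we thus have $(\ell-p)^2\le(f_p-p)^2$. Where $\ell\le p$ we have $(\ell-p)^2/p\le4(\sqrt p-\sqrt\ell)^2$. Moreover, by (8) and (10),

$$h(p,\ell)\le h(p,\tilde f-b)\le6r+2\sqrt{288n}\,r\le40\sqrt n\,r.$$

It follows that $\|\ell-p\|_p^2\le\varepsilon^2+6400nr^2\le\Delta/4$ for a suitable $C$.

If $\Delta>1$, take $\pi^*=0$. Otherwise put $a=\int\ell$ and $\pi^*=\ell/a$, using any fixed density when $a=0$. On our event $|a-1|\le\|\ell-p\|_p\le1/2$, and

$$\|\pi^*-p\|_p^2=\frac{\|\ell-p\|_p^2-(a-1)^2}{a^2}\le\Delta.\qquad∎$$

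*Proof of Theorem 2b.* We use three families of the same form. Let $X=\{*\}\cup Y$ with $Y$ finite. Let $\mu$ be the sum of a unit mass at $*$ and the uniform probability measure $U$ on $Y$. For $0<t\le1$ put

$$p_\theta(*)=1-t,\qquad p_\theta=tg_\theta\ \text{ on }Y,$$

where $g_\theta$ is a density with respect to $U$ and $\int|g_\theta-1|\,dU\le1/8$. The parameter $\theta$ is uniform on a finite set. Let $\mathsf P_0$ be the law under which the sample is drawn with $g\equiv1$, independently of $\theta$.

Let $Z_\theta$ and $Z$ be the zero sets in $Y$ of $g_\theta$ and $\pi^*$. If $\|\pi^*-p_\theta\|_{p_\theta}^2<t/16$, then $Z_\theta\subset Z$ and $\int_Zg_\theta\,dU<1/16$. Hence the event

$$\mathcal A=\{Z_\theta\subset Z,\ U(Z)\le1/8\}$$

occurs. To obtain the lower bound $t/16$ with probability $3/4$, it is thus enough to prove $\mathsf P(\mathcal A)\le1/4$.

*The first family* gives the term $n\varepsilon^2$ when $\varepsilon>0$. Put $k=n-1$ and $t=\min(1,k\varepsilon^2)$. Let $Y$ consist of $k$ equal cells, with $|Y|\ge16N$, and let $E$ be the space of functions on $X$ that are constant on each cell. For $\theta\in Y$, let $g_\theta$ be the uniform density on $Y\setminus\{\theta\}$.

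Setting $p_\theta$ equal to zero on the cell containing $\theta$ gives an element of $E$ at squared relative distance at most $t/k\le\varepsilon^2$. The total variation distance between $\mathsf P$ and $\mathsf P_0$ is at most $N/|Y|\le1/16$, and $\mathsf P_0(\mathcal A)\le1/8$. So $\mathsf P(\mathcal A)\le1/4$.

*The second family* gives the term $n^2/N$ when $N\varepsilon^2\ge e^{-n/20}$. Let $k$ be the largest multiple of 8 not exceeding $n-2$. We use the following case of the theorem of Frankl and Rödl ⁽¹³⁾. There is an absolute $\gamma>0$ such that, if $\mathcal F$ and $\mathcal G$ are families of subsets of $\{1,\dots,k\}$ with $|F\cap G|\ne k/8$ for all $F\in\mathcal F$, $G\in\mathcal G$, then

$$|\mathcal F|\,|\mathcal G|\le(4-\gamma)^k. \tag{11}$$

Let $Y$ consist of all subsets of $\{1,\dots,k\}$, and let $\theta$ range over those of size $k/2$. Put

$$u_\theta(y)=|\theta\cap y|-\frac k8,\qquad a=\int|u_\theta|\,dU,\qquad g_\theta=\frac{|u_\theta|}a,\qquad t=\min\Big(1,\frac{\gamma k^2}{512N}\Big).$$

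The mean and the variance of $u_\theta$ both equal $k/8$. Hence $a\ge k/8$ and $\int(g_\theta-1)^2dU\le8/k$.

Let $E$ be spanned by the indicators of $\{*\}$, of $Y$, and of the sets $\{y:j\in y\}$. Replacing $|u_\theta|$ by $u_\theta$ in $p_\theta$ gives an element of $E$. By Hoeffding's inequality, its squared relative distance from $p_\theta$ is

$$\frac{4t}a\int(u_\theta)_-\,dU\le4te^{-k/16}\le\frac{e^{-n/20}}N\le\varepsilon^2$$

for large $n$.

When $U(Z)\le1/8$, apply (11) to $\mathcal F=\{\theta:Z_\theta\subset Z\}$ and $\mathcal G=Y\setminus Z$. Since $\binom k{k/2}\ge2^k/(k+1)$, for large $k$ we get

$$\mathsf P_0(\mathcal A)\le\tfrac87(k+1)(1-\gamma/4)^k\le e^{-\gamma k/8}.$$

Also $D(\mathsf P\|\mathsf P_0)\le8Nt/k\le\gamma k/64$. The data-processing inequality gives

$$\mathsf P(\mathcal A)\le\frac{D(\mathsf P\|\mathsf P_0)+\log2}{\log(1/\mathsf P_0(\mathcal A))}\le\frac18+\frac{8\log2}{\gamma k}\le\frac14.$$

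*The third family* lies exactly in $E$ and gives the term $n^2/(N\log n)$. Put $k=\lfloor n/2\rfloor-1$ and $Y=\{1,2,3\}^k$. For $\theta\in Y$ put

$$g_\theta(y)=\frac3k\sum_{j=1}^k\mathbf 1\{y_j=\theta_j\}=1+\frac1k\sum_{j=1}^kz_j,\qquad z_j=3\cdot\mathbf 1\{y_j=\theta_j\}-1. \tag{12}$$

The densities $p_\theta$ lie in a space $E$ of dimension $2k+2\le n$. Under $U$ the $z_j$ are independent, with mean 0 and variance 2. In particular $\int(g_\theta-1)^2dU=2/k$. We show that $\mathsf P(\mathcal A)\le1/4$ for large $k$ whenever

$$Nt\le\frac{k^2}{800\log k}. \tag{13}$$

Compare $g_\theta$ with the density $\bar g_\theta=\prod_j(1+z_j/k)$. We have $\bar g_\theta\ge(1-1/k)^k\ge1/4$ and

$$\int(g_\theta-\bar g_\theta)^2dU=(1+2/k^2)^k-1-2/k\le4/k^2.$$

The divergence between the corresponding laws of the sample is therefore at most $16Nt/k^2$. By (13) and Pinsker's inequality, drawing the sample with $\bar g_\theta$ changes $\mathsf P(\mathcal A)$ by $o(1)$ as $k\to\infty$. We make this change and keep the sets $Z_\theta$ as they were.

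The coordinates $\theta_j$ are now independent under the posterior law. The posterior probability of $\theta_j=a$ is proportional to $\rho^{N_{ja}}$, where $\rho=(k+2)/(k-1)\le e^{6/k}$ and $N_{ja}$ counts the observations in $Y$ whose $j$-th coordinate is $a$.

Given $\theta$, the difference $N_{ja}-N_{ja'}$ is a sum of independent terms in $[-1,1]$. Its mean is at most $Nt/k\le k/10$ in absolute value, and its variance is at most $Nt$. By Bernstein's inequality and (13), for large $k$,

$$\mathsf P\{|N_{ja}-N_{ja'}|>k/5\}\le2\exp\Big(-\frac{k^2/200}{Nt+k/15}\Big)\le\frac2{k^2}.$$

So, outside an event of probability at most $6/k$, the posterior odds between any two values of any $\theta_j$ are at most $e^{6/5}<4$. Each value then has posterior probability at most $2/3$.

A law on three points with all masses at most $2/3$ can be coupled with the uniform law so that the two outcomes always differ. Indeed, Hall's condition for this coupling need only be checked on single points, where it is exactly this bound.

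The product of these couplings is a pair $(\theta,y)$ in which $\theta$ has the posterior law, $y$ has law $U$, and $y\in Z_\theta$ always. Hence the posterior probability of $Z_\theta\subset Z$ is at most $U(Z)$. It follows that $\mathsf P(\mathcal A)\le1/8+o(1)$.

Take the largest $t\le1$ allowed by (13). The theorem follows by using whichever applicable family has the largest $t$. ∎

For an infinite-dimensional class $\Pi$, define the relative widths

$$d_n(\Pi)=\inf_{\dim E\le n}\ \sup_{p\in\Pi}\ \inf_{f\in E}\|p-f\|_p.$$

If the ratios of the densities are uniformly bounded and $d_n(\Pi)=O(n^{-s})$, then ⁽¹⁾ gives squared error $O(N^{-2s/(2s+1)})$ for every $s>0$.

**Corollary 3.** *Let $\Pi$ be a known class with $d_n(\Pi)=O(n^{-s})$, where $s>1/2$. For each fixed $\delta$ there are estimates such that, uniformly on $\Pi$ and with probability at least $1-\delta$,*

$$\|\pi^*-p\|_p^2=O\big(N^{-(2s-1)/(2s+1)}\big).$$

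*Conversely, for every $s\ge1/2$ there is a convex class with $d_n(\Pi)=O(n^{-s})$ such that, for all large $N$ and every estimate, some $p\in\Pi$ satisfies*

$$\mathsf P\big\{\|\pi^*-p\|_p^2\ge c_s(N\log N)^{-(2s-1)/(2s+1)}\big\}\ge\tfrac34,$$

*where $c_s>0$ depends only on $s$. For $s=1/2$ this class admits no uniformly consistent estimate.*

*Proof.* The first statement is Theorem 2a with $n=\lceil N^{1/(2s+1)}\rceil$.

For the second, take $Y=\{1,2,3\}^{\mathbb N}$ with the uniform product measure $U$. Let $g_{k,\theta}$ be the density (12), which depends on the first $k$ coordinates. Let $\Pi$ be the convex hull of the corresponding densities on $\{*\}\cup Y$, over all $k\ge1$ and all $\theta$, with $t=k^{1-2s}$.

Consider the space of dimension $2l+2$ spanned by the indicators of $\{*\}$ and of the sets $\{y_j=a\}$, $j\le l$. It contains the generators with $k\le l$. For $k>l$, replace $g_{k,\theta}$ by $g_{l,\theta}$ and keep $t$. With $T_k=\sum_{j\le k}\mathbf 1\{y_j=\theta_j\}$, the hypergeometric moments give

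$$\mathsf M_U[T_l^2\mid T_k]\le\frac lkT_k+\frac{l^2}{k^2}T_k^2,\qquad\text{so}\qquad\int\frac{g_{l,\theta}^2}{g_{k,\theta}}\,dU\le1+\frac3l.$$

The squared relative distance is thus at most $3t/l\le3l^{-2s}$. Since $\|p-f\|_p^2$ is jointly convex in $(p,f)$, the same bound holds on all of $\Pi$. Hence $d_n(\Pi)=O(n^{-s})$.

Given $N$, take $k=\lceil(AN\log N)^{1/(2s+1)}\rceil$, with the constant $A$ so large that (13) holds for $t=k^{1-2s}$. The argument for the third family applies, with $Z$ the set of words in $\{1,2,3\}^k$ over whose cylinders $\pi^*$ vanishes almost everywhere. The later coordinates of the observations only randomize the estimate. The error is therefore at least $t/16$ with probability at least $3/4$. ∎

The lower bounds also hold for the loss $D(\pi^*\|p)$ when $\pi^*$ is a density. This loss is infinite unless $Z_\theta\subset Z$, and it is always at least $\int_Zp$. It is at most $\|\pi^*-p\|_p^2$, so Theorem 2a applies to it whenever $\Delta\le1$.

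We close with the limits of these results. Theorem 2b and the converse in Corollary 3 concern the worst space or class, and particular ones may be easier. We have not determined whether the logarithms in these two lower bounds can be removed. Corollary 2 requires the pointwise approximation (6), which is stronger than (7). No claim is made about the cost of computing the estimates.

## REFERENCES

¹ N. N. Chentsov, Estimation of an unknown distribution density from observations, DAN, **147**, No. 1, 45 (1962).

² S. Shrotriya, M. Neykov, Revisiting Le Cam's equation: exact minimax rates over convex density classes, arXiv:2210.11436.

³ S. Kamath, A. Orlitsky, D. Pichapati, A. T. Suresh, On learning distributions from their samples, Proc. COLT (2015).

⁴ S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy, Ratio covers of convex sets and optimal mixture density estimation, arXiv:2602.16142.

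⁵ T. M. Cover, Universal portfolios, Math. Finance, **1**, 1 (1991).

⁶ A. Blum, A. Kalai, Universal portfolios with and without transaction costs, Machine Learning, **35**, 193 (1999).

⁷ J. Forster, M. K. Warmuth, Relative expected instantaneous loss bounds, J. Comput. System Sci., **64**, 76 (2002).

⁸ R. D. Gill, B. Y. Levit, Applications of the van Trees inequality, Bernoulli, **1**, 59 (1995).

⁹ R. El-Yaniv, Y. Wiener, On the foundations of noise-free selective classification, J. Mach. Learn. Res., **11**, 1605 (2010).

¹⁰ L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986, Ch. 16.

¹¹ L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, Z. Wahrsch. verw. Gebiete, **65**, 181 (1983).

¹² A. Bhaskara, S. Mahabadi, A. Vakilian, Tight bounds for volumetric spanners and applications, Proc. NeurIPS (2023).

¹³ P. Frankl, V. Rödl, Forbidden intersections, Trans. Amer. Math. Soc., **300**, 259 (1987).
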